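# Gradient Descent: Exponential Slowdown under an Adversary That Saves Its Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial gradient descent (Adv-GD) framework of Chang et al., the $l^p$ norm of the first $n$ gradient corruptions is at most $b(n)$, for every $n$. We study smooth Polyak-Łojasiewicz functions on $\mathbb R^d$ under the budget $b(n)=\epsilon n^{1/p}$, which bounds the corruption on average. We identify the exact limiting error of GD with predetermined nonnegative learning rates, and show that approaching it can take exponential time. Let $1\le p<2$ and $d\ge2$, and let the condition number $\kappa$ and the initial error be sufficiently large. Coming within a factor $1+\delta$ of the limit, for $\delta\le1/2$, then takes $(1/\delta)^{\Theta(\kappa)}$ iterations, up to a factor logarithmic in the initial error. The constants depend only on $p$. The lower bound uses one smooth function of two variables against all such learning rate sequences. For $p\ge2$, $\mathcal O(\kappa/\delta)$ iterations suffice, up to the same logarithmic factor.

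## 1. Introduction

Chang et al. [3] model corrupted gradient descent (GD) as a game. The optimizer fixes the learning rates, and an adversary then perturbs the gradients subject to a cumulative budget. They bound the resulting error for $\beta$-smooth functions satisfying the Polyak-Łojasiewicz (PL) condition with parameter $\alpha$. They leave open the question of lower bounds, and of how the adversary should spend its budget.

We study these questions for the budget $b(n)=\epsilon n^{1/p}$, the growth rate at which their bound stops tending to zero. Their bound then contains a term of order $\gamma d_q\epsilon/\alpha$, where $\gamma$ bounds the gradient norm and $d_q$ is a norm conversion factor. We show that the best possible limit is $r_*=(d_q\epsilon)^2/\alpha$, which we call the *floor*. If every individual corruption is at most $\epsilon$, GD approaches this floor in a number of steps linear in $\kappa=2\beta/\alpha$. The ability to save unused budget leaves the floor unchanged, but it can make the number of steps exponential in $\kappa$.

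All learning rates in this paper are nonnegative. The exponential lower bounds assume $d\ge2$, and that $\kappa$ and the initial error are large enough relative to the target error.

- The rates $\eta_k=1/(\beta(k+1))$ approach the floor at rate $n^{-1/\kappa}$. For $p<2$, no predetermined sequence improves this exponent by more than a constant factor. (see Theorem 3)
- For $p<2$, we give upper and lower bounds, matching up to a constant factor in the exponent and a start-up factor, on the number of iterations needed to reach $(1+\delta)r_*$. Every fixed multiple of the floor takes $e^{\Omega(\kappa)}$ iterations. (see Theorem 4)
- For $p=1$, an exponential lower bound also holds for rates chosen from past observations, and for every weighted average of the iterates. (see Theorem 6)

### 1.1. Motivation

A bound on the average error is a natural assumption when errors arrive in bursts, as on an unreliable communication link. One might expect a moderately decaying learning rate to smooth out the bursts, so that only their average matters. This is true for $p\ge2$. It is also true, up to a constant factor in the error, for strongly convex functions. Our results show that it fails under the PL condition for every $p<2$. The choice of $p$, and the choice between PL and strong convexity, therefore separate polynomial from exponential running time.

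### 1.2. Related Work

The closest work is [3]. Its experiments in one dimension show that a numerically optimized adversary outperforms one that spends its budget immediately. Its optimality statement, Proposition 10, concerns a scalar recursion used in the analysis and does not give a lower bound for GD. The floor for corruptions bounded at every step is well known [e.g., 1].

Gösgens and Van Parys [5] prove nearly matching bounds for nonsmooth convex functions under a single total $l^2$ budget. Wang and Tan [14] give upper bounds for distributed convex problems under such a budget. Sangsiri and Tao [12] treat smooth convex functions with a bound on each corruption. Jiang, Bai and Li [7] analyze clipped stochastic GD on convex functions when some gradients are replaced. All of these results use convexity.

Under the PL condition, Yue, Fang and Lin [15] show that the $\kappa\log(1/\text{accuracy})$ complexity of uncorrupted GD is optimal. Recent lower bounds cover generalized PL conditions [9] and heavy-tailed random noise [11]. We know of no earlier exponential lower bound in the Adv-GD framework. The exponential slowdown in [4] is caused by saddle points, which PL functions do not have.

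Our proofs borrow several ideas. The hard function is a variant of the familiar PL example $(y-\sin x)^2$ [e.g., 2]. The upper bounds follow an auxiliary trajectory, as in perturbed iterate analysis [8, 13] and shadowing [10]. Ours is built backwards in time, at a distance governed by the unspent budget. Proposition 7(b) uses stages of halving length, as in [6].

## 2. Gradient Descent with Corruptions Bounded on Average

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with gradient $g$ and attained minimum value $f^*$. We write $\|\cdot\|$ for the Euclidean norm. The iteration is

$$x_k=x_{k-1}-\eta_k\tilde g_k,\qquad \tilde g_k=g(x_{k-1})+\xi_k,\qquad \eta_k\ge0. \tag{1}$$

**Budget Constraint:** Fix $p\in[1,\infty)$, $q\in[1,\infty]$ and $\epsilon>0$. The corruptions are *admissible* if

$$\sum_{j=1}^k\|\xi_j\|_{l^q}^p\le\epsilon^pk\qquad\text{for every }k. \tag{2}$$

This is the constraint of [3] with $b(k)=\epsilon k^{1/p}$. We put $d_q=d^{(1/2-1/q)^+}$, so that $\|\xi\|\le d_q\|\xi\|_{l^q}$.

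**Definition 1 (Instances)** *Fix $\alpha,\beta>0$ with $\kappa=2\beta/\alpha\ge1$, and fix $D\ge1$. Put $r_*=(d_q\epsilon)^2/\alpha$. An instance is a pair $(f,x_0)$ such that $f(x_0)-f^*\le Dr_*$ and, for all $x,y\in\mathbb R^d$,*

$$\|g(x)\|^2\ge\alpha(f(x)-f^*),\qquad f(y)\le f(x)+\langle g(x),y-x\rangle+\tfrac\beta2\|y-x\|^2.$$

**Definition 2 (Minimax Error and Complexity)** *For an instance and a learning rate sequence, $r_n$ is the supremum of $f(x_n)-f^*$ over admissible corruptions. The minimax error is*

$$V_n=\inf_{\eta_1,\dots,\eta_n\ge0}\ \sup_{(f,x_0)}r_n .$$

*For $\delta>0$, $N(\delta)$ is the least $n\ge1$ for which some sequence guarantees $r_n\le(1+\delta)r_*$ on all instances.*

**Domain:** In [3], the unprojected update (1) is analyzed on a compact set with bounded gradients. Our upper bounds use the assumptions on all of $\mathbb R^d$ and need no gradient bound. Our hard trajectories stay in a slab that contains a minimizer and on which the gradient is bounded. The lower bounds therefore also hold on a sufficiently large compact convex domain.

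| Symbol | Meaning |
|---|---|
| $r_*=(d_q\epsilon)^2/\alpha$ | Error floor |
| $D$ | Initial error bound, in units of $r_*$ |
| $\kappa=2\beta/\alpha$ | Condition number |
| $n_0=\lceil\kappa\log(eD)\rceil$ | Start-up length |
| $\nu=p/(2-p)$ | Exponent, defined for $p<2$ |
| $C$ | A sufficiently large constant depending only on $p$ |

Table 1: Notations

## 3. Minimax Error and Iteration Complexity

We first identify the limit of the minimax error and the rate at which it is approached.

**Theorem 3 (Error Floor)** For all $p,q,d$ and $n\ge1$, we have $V_n\ge r_*$, and the rates $\eta_k=\frac1{\beta(k+1)}$ guarantee

$$r_n\le r_*\Big(1+(D-1)\big(\tfrac2{n+2}\big)^{1/\kappa}\Big).$$

If $p<2$, $d\ge2$ and $\kappa,D\ge C$, then $V_n\ge r_*(1+n^{-C/\kappa})$ for every $n\ge1$.

These rates use only $\beta$. The main theorem also covers targets far above the floor, and reduces the dependence on $D$ to a logarithmic factor.

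**Theorem 4 (Iteration Complexity)** Let $1\le p<2$ and $\delta>0$. If $d\ge2$, $\kappa\ge C(1+\delta)^\nu$ and $D\ge C(1+\delta)$, then

$$\boxed{\ (1+\delta^{-\nu})^{\kappa/C}\ \le\ N(\delta)\ \le\ Cn_0\,(1+\delta^{-\nu})^{C\kappa}.\ }$$

The upper bound holds without these conditions on $d,\kappa,D$. The lower bound holds on a $C^\infty$ function with $\beta$-Lipschitz gradient that depends on neither the learning rates nor the horizon.

Proofs are given in Appendix A. Solving for $\delta$ gives the minimax error at a fixed horizon.

**Corollary 5 (Finite Time Minimax Error)** Let $1\le p<2$, $d\ge2$, $D\ge\kappa$ and $n\ge(Cn_0)^2$. With constants depending only on $p$,

$$V_n=\Theta\left(\frac{(d_q\epsilon)^2}{\alpha}\Big(1+\frac{\kappa}{\log n}\Big)^{2/p-1}\right).$$

For $p=1$, the adversary does not need to know future learning rates.

**Theorem 6 (Adaptive Rates and Averaging)** Let $p=1$, $d\ge2$, $R\ge1$, $\kappa\ge CR$ and $D\ge4R$. There are an instance and an admissible adversary with the following property. Let the rates $\eta_k\ge0$ be chosen by any rule, provided that $\eta_k$ is revealed before $\xi_k$ is chosen. If $n+1\le2^{\kappa/(CR)}$, then every $x$ in the convex hull of $x_0,\dots,x_n$ satisfies $f(x)-f^*\ge Rr_*$.

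For comparison, each of the following three changes removes the exponential cost.

**Proposition 7 (Polynomial Cases)**

(a) If $p\ge2$, then $N(\delta)\le\lceil n_0(1+1/\delta)\rceil$.

(b) For every $p\ge1$, some sequence of at most $8n_0$ rates guarantees error at most $552\,r_*$ on all instances that are strongly convex with parameter $\alpha/2$.

(c) For every $p\ge1$, GD with the reports $\tilde g_k$ clipped at suitable predetermined radii guarantees error at most $r_*(1+D(3\kappa/n)^{1/4})$. The rates and radii depend on $\alpha,\beta,D$ and $d_q\epsilon$.

**Remark 8** *The hard function is a staircase whose treads slope gently sideways. On a tread, the gradient has no component pointing down the stairs, so GD only slides along the tread. Lifting the iterate by a whole stair costs much less, per unit of height, than opposing this slide. It does, however, require a lump sum. For $p=1$, the savings at time $k$ can move the iterate by about $k\eta_kd_q\epsilon$. To keep the next stair out of reach, the optimizer needs $\eta_k\lesssim1/(\beta k)$, and such rates contract the error only by $n^{-\mathcal O(1/\kappa)}$.*

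**Remark 9** *The lower bounds transfer to any budget for which $b(k)k^{-1/p}$ is nonincreasing. Up to time $n$, such a budget allows every sequence satisfying (2) with $\epsilon=b(n)n^{-1/p}$. We do not claim that the transferred bounds are tight.*

## 4. Conclusion

For corruptions bounded on average, the error bound of [3] can be lowered in the limit to $(d_q\epsilon)^2/\alpha$, and no further. When $p<2$, $d\ge2$ and the initial error is large, no predetermined nonnegative learning rates come within a constant factor of this limit in time polynomial in $\kappa$. Our constants are large and have not been optimized. We leave open the best constant in the exponent, the case $d=1$, and whether momentum with predetermined coefficients avoids the slowdown.

## Appendix A. Proofs

We first normalize. Put $\mu=\alpha/2$ and $\bar\epsilon=d_q\epsilon$. Replace $f$ by $x\mapsto\mu\bar\epsilon^{-2}(f(\bar\epsilon x/\mu)-f^*)$, and replace $x_k,\eta_k,\xi_k$ by $\mu x_k/\bar\epsilon,\ \mu\eta_k,\ \xi_k/\bar\epsilon$. The update (1) keeps its form, the smoothness parameter becomes $\kappa$, and

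$$f^*=0,\qquad\|g\|^2\ge2f,\qquad r_*=\tfrac12,\qquad f(x_0)\le\tfrac D2 .$$

With $c_k=d_q\|\xi_k\|_{l^q}\ge\|\xi_k\|$, admissibility reads $\sum_{j\le k}c_j^p\le k$. By Hölder's inequality, it implies the same constraint for every exponent in $[1,p]$.

We use two standard inequalities. For $0\le\eta\le1/\kappa$, smoothness and the PL condition give

$$f\big(z-\eta(g(z)+\zeta)\big)\le f(z)-\tfrac\eta2\|g(z)\|^2+\tfrac\eta2\|\zeta\|^2\le(1-\eta)f(z)+\tfrac\eta2\|\zeta\|^2. \tag{3}$$

The first inequality, with $\eta=1/\kappa$ and $\zeta=0$, shows that $\|g\|^2\le2\kappa f$. Smoothness and Young's inequality then give

$$f(z)\le2f(x)+\kappa\|z-x\|^2. \tag{4}$$

For $d\ge2$, we fix orthonormal vectors $e_1,e_2$ such that

$$d_q\|e_1\|_{l^q}=1,\qquad d_q\|\xi\|_{l^q}\le2\|\xi\|\quad\text{for }\xi\in\operatorname{span}(e_1,e_2). \tag{5}$$

For $q\le2$, take coordinate vectors. For $q>2$, take $e_1=d^{-1/2}(1,\dots,1)$, and let $e_2$ have alternating entries $\pm m^{-1/2}$ in its first $m=2\lfloor d/2\rfloor$ coordinates and zeros elsewhere. Then $d_q\|e_2\|_{l^q}\le\sqrt{3/2}$, which gives (5). For $d=1$, put $e_1=1$.

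### A.1. The Staircase Function

**Lemma 10** *Let $K\ge1$ and $0<h\le U/6$, and let $e_1,e_2$ be orthonormal. Put*

$$t(x)=K\langle x,e_2\rangle,\qquad w(x)=\langle x,e_1\rangle+t(x).$$

*There is a $C^\infty$ function $f$ with $f(0)=\min f=0$ and $\|g\|^2\ge2f$, whose gradient is $(208K^2U/h)$-Lipschitz. On the slab $0\le w\le U$ it satisfies*

$$\big|\sqrt{2f}-w\big|\le U/36,\qquad\|g-we_1\|\le\tfrac{13}6KU .$$

*At points of the slab with $t\in h\mathbb Z$, called treads, $f=w^2/2$ and $g=we_1$.*

**Proof.** Choose an even $C^\infty$ function $\chi$ that equals $1$ on $[0,U]$, vanishes on $[4U,\infty)$, is nonincreasing in between, and satisfies $|\chi'|\le1/U$ and $|\chi''|\le1/U^2$. One is obtained by mollifying the two-piece quadratic transition on $[3U/2,7U/2]$. The function $\psi(w)=\operatorname{sgn}(w)(1-\chi(w))$ is smooth, and $\psi'=|\chi'|$. With $s=h/(2\pi)\le U/36$, define

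$$\Psi(w,t)=w+s\psi(w)-s\chi(w)\sin(t/s),\qquad f(x)=\tfrac12\Psi(w(x),t(x))^2 .$$

We have $1\le\Psi_w\le2$ and $|\Psi_t|\le1$. Since $\langle g,e_1\rangle=\Psi\Psi_w$, it follows that $\|g\|^2\ge\Psi^2=2f$.

The derivatives $\Psi_{ww},\Psi_{wt},\Psi_{tt}$ are bounded in absolute value by $2s/U^2$, $1/U$ and $1/s$ respectively. Hence $\|\nabla^2\Psi\|\le2/s$. They vanish unless $|w|\le4U$, and there $|\Psi|\le5U$. The Hessian of $\Psi^2/2$ therefore has norm at most $5+10U/s\le11U/s$. The linear map $x\mapsto(w,t)$ has squared norm at most $3K^2$, so

$$\|\nabla^2f\|\le33K^2U/s\le208K^2U/h.$$

On the slab, $\Psi=w-s\sin(t/s)$ and

$$g=\big(w-s\sin(t/s)\big)\big(e_1+K(1-\cos(t/s))e_2\big).$$

The remaining claims follow, using $s+2K(U+s)\le\frac{13}6KU$. ∎

Write $w_k=w(x_k)$ and $t_k=t(x_k)$. If the adversary reports $\tilde g_k=(w_{k-1}-a_k)e_1-v_ke_2$, then

$$\boxed{w_k=(1-\eta_k)w_{k-1}+\eta_k(a_k+Kv_k),\qquad t_k=t_{k-1}+K\eta_kv_k.} \tag{6}$$

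On a tread, this report is the corruption $\xi_k=-a_ke_1-v_ke_2$. Elsewhere in the slab, the norm of the corruption is larger by at most $\frac{13}6KU$.

### A.2. The Attack on a Predetermined Sequence

**Lemma 11** *Let $1\le p<2$, $d\ge2$ and $A\ge4$. Put $K=\lceil(136A)^\nu\rceil$ and $\tau=312K^2/\kappa$, and assume $\tau\le1/4$. Take $f$ from Lemma 10 with $U=6A$, $h=4A\tau$ and the vectors in (5), and let $x_0=Ae_1$. Then $g$ is $\kappa$-Lipschitz and $f(x_0)=A^2/2$. For every $n\ge1$ and all $\eta_1,\dots,\eta_n\ge0$, some admissible corruption sequence gives*

$$\sqrt{2f(x_n)}\ge1+\frac{A-4}{16}\,n^{-4\tau}.$$

**Proof.** We have $h\le A=U/6$ and $208K^2U/h=\kappa$, so the first claims follow from Lemma 10.

**Grouping the iterations.** Divide $1,\dots,n$ into consecutive groups, closing a group as soon as its rates sum to at least $\tau$. The final group may remain unclosed. A closed group is *long* if its last rate is at least $\tau$. Otherwise it is *regular*, and its rates sum to a number in $[\tau,2\tau)$.

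Classify the regular groups $G$ by $\lfloor\log_2|G|\rfloor$, where $|G|$ is the number of iterations in $G$. Within each class, pair the first group with the second, the third with the fourth, and so on. Call the earlier member of each pair a *saver* and the later member a *spender*. The unpaired regular groups and the unclosed group are *neutral*. There are at most $\log_2n+2$ neutral groups.

Put $\rho_G=\prod_{k\in G}(1-\eta_k)^+$. Then

$$\rho_G\ge1-2\tau\ge\tfrac12\ \ \text{if $G$ is not long},\qquad1-\rho_G\ge1-e^{-\tau}\ge\tfrac45\tau\ \ \text{if $G$ is closed}. \tag{7}$$

We arrange that each group starts and ends on a tread, and that the values of $w$ before and after it satisfy

$$w^{\rm out}=\rho_Gw^{\rm in}+(1-\rho_G)I_G. \tag{8}$$

Here the *level* $I_G$ is $0$ for savers, $1$ for neutral groups, and lies in $[A,5A]$ for spenders and long groups. By induction, $w\in[0,5A]$ at all group boundaries.

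**Savers and neutral groups.** In a saver, use no corruption. In a neutral group, take $a_k=1$ and $v_k=0$, so that $c_k=1$. In both cases (8) follows from (6).

**Spenders.** Let $m=|G|$. Divide $G$ into $\min\{m,K^2\}$ consecutive runs of at most $\lceil m/K^2\rceil$ iterations each. The rates in one of these runs sum to some $H\ge\tau/\min\{m,K^2\}$. On that run, take $a_k=0$ and

$$v_k=\frac h{KH}\le\frac{4A\min\{m,K^2\}}K.$$

Use no corruption in the rest of $G$. The run increases $t$ by exactly $h$, and $w$ stays in $[0,5A+h]\subset[0,U]$. By (6) and (7), $w^{\rm out}-\rho_Gw^{\rm in}\in[h/2,h]$. Hence

$$I_G\in\Big[\frac h{4\tau},\frac{5h}{4\tau}\Big]=[A,5A].$$

We next bound the cost $\sum_{k\in G}c_k^p$, using (5).

- If $m\le K^2$, the run is a single iteration starting on a tread. Its cost is at most $(8Am/K)^p\le(8A)^pK^{p-2}m$.
- If $m>K^2$, the run has at most $2m/K^2$ iterations, each with $c_k\le2(13AK+4AK)$. Its cost is at most $2(34A)^pK^{p-2}m$.

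Since $K^{2-p}\ge(136A)^p\ge4(34A)^p$, the cost is at most $m/2$ in both cases. This is the step that requires $p<2$.

**Long groups.** Corrupt only the last iteration. Let $\eta\ge\tau$ be its rate, let $\hat\eta=\min\{\eta,1\}$, and let $w'\in[0,5A]$ be the value of $w$ just before it. Taking $a=0$ and $v=jh/(K\eta)$, with $j$ an integer, gives

$$w^{\rm out}=\rho_Gw^{\rm in}-(\eta-\hat\eta)w'+jh .$$

We have $\tau\le1-\rho_G\le\tau+\hat\eta$. The interval $(1-\rho_G)[A,5A]$ thus has length at least $h$, so some $j$ gives $I_G\in[A,5A]$. For this $j$,

$$0\le jh\le5A(\eta-\hat\eta)+5A(\tau+\hat\eta)\le10A\eta.$$

The corruption therefore has $c_k\le20A/K\le1$.

**Admissibility.** Each iteration adds one unit to the budget. Iterations in neutral and long groups spend at most one unit each. A spender with $m$ iterations costs at most $m/2$. Its own saver comes earlier, has more than $m/2$ iterations, and spends nothing. The constraint therefore holds on every prefix.

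**The final iterate.** By (8), $w_n$ is a convex combination of $w_0=A$ and the levels $I_G$, with weights

$$\pi_0=\prod_G\rho_G,\qquad\pi_G=(1-\rho_G)\prod_{G'\text{ after }G}\rho_{G'} .$$

Deleting the non-neutral factors and telescoping shows that the neutral groups have total weight at most $1-\prod_{G\text{ neutral}}\rho_G$. The remaining weight $P$, which includes $\pi_0$, therefore satisfies

$$P\ge(1-2\tau)^{\log_2n+2}\ge\tfrac14n^{-4\tau}.$$

Here we used $1-y\ge4^{-y}$ for $y\in[0,1/2]$.

A saver precedes its spender, so by (7) its weight is at most $2\tau/(\frac45\tau)\le3$ times the weight of its spender. Thus weight at least $P/4$ is placed on values that are at least $A$, and

$$w_n\ge1-P+\frac{AP}4\ge1+\frac{A-4}{16}n^{-4\tau}.$$

Since $x_n$ lies on a tread, $\sqrt{2f(x_n)}=w_n$. ∎

### A.3. Replacing Bursts by Small Corruptions

The next lemma constructs a second trajectory that ends at $x_n$ and has corruptions of size at most $a_k$.

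**Lemma 12** *Suppose that, for $m<k\le n$, we have $0<\kappa\eta_k<1$ and*

$$\varrho_k+\eta_kc_k\le(1-\kappa\eta_k)\varrho_{k-1}+\eta_ka_k, \tag{9}$$

*where all $\varrho_k$ and $a_k$ are nonnegative. Then there are points $z_m,\dots,z_n$ with $z_n=x_n$, $\|z_k-x_k\|\le\varrho_k$ and*

$$f(z_k)\le(1-\eta_k)f(z_{k-1})+\tfrac12\eta_ka_k^2\qquad(m<k\le n).$$

**Proof.** The map $T_k(x)=x-\eta_kg(x)$ is the gradient of $\frac12\|x\|^2-\eta_kf(x)$. By smoothness, this function is strongly convex with parameter $1-\kappa\eta_k$. Hence $T_k$ is a bijection whose inverse is $(1-\kappa\eta_k)^{-1}$-Lipschitz.

Work backwards from $z_n=x_n$. Given $z_k$, we have $\|z_k-T_k(x_{k-1})\|\le\varrho_k+\eta_kc_k$. By (9), the segment between these two points contains a point $y$ with

$$\|y-T_k(x_{k-1})\|\le(1-\kappa\eta_k)\varrho_{k-1},\qquad\|z_k-y\|\le\eta_ka_k .$$

Set $z_{k-1}=T_k^{-1}(y)$. Then $\|z_{k-1}-x_{k-1}\|\le\varrho_{k-1}$, and (3) gives the bound on $f(z_k)$. ∎

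**Lemma 13** *If $\eta_k=1/(\kappa(k+1))$ for $m<k\le n$, then*

$$f(x_n)\le\tfrac12+\big(\tfrac{m+2}{n+2}\big)^{1/\kappa}\big(2f(x_m)+1\big).$$

*For $m=0$, the last factor can be replaced by $(D-1)/2$.*

**Proof.** Put $S_k=k-\sum_{j\le k}c_j\in[0,k]$. Then (9) holds with equality for $\varrho_k=S_k/(\kappa(k+1))$ and $a_k=1$. Lemma 12 gives

$$f(x_n)-\tfrac12\le\big(f(z_m)-\tfrac12\big)\prod_{k=m+1}^n(1-\eta_k).$$

The product is at most $\exp(-\sum_k\eta_k)\le(\frac{m+2}{n+2})^{1/\kappa}$. By (4), $f(z_m)\le2f(x_m)+1$. If $m=0$, then $\varrho_0=0$ and $z_0=x_0$. ∎

Larger rates contract faster, at the price of a larger residual error.

**Lemma 14** *Let $1\le p<2$ and $M\ge1$. Suppose that the rates on $m<k\le n$ are nonincreasing, sum to $H$, and satisfy $0<\kappa\eta_k<1$ and $k\kappa\eta_k\le M$. Then*

$$f(x_n)\le2e^{-H}f(x_m)+Y(M),\qquad Y(M)=8M^{1/\nu}(1+M/\kappa).$$

**Proof.** Put $\theta_k=\kappa\eta_k$ for $m<k\le n$, and $\theta_{n+1}=0$. Define backward averages of the corruptions by

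$$u_n=0,\qquad u_{k-1}=\frac{u_k+\theta_kc_k}{1+\theta_k}.$$

Then (9) holds with equality for $\varrho_k=u_k/\kappa$ and $a_k=2u_{k-1}$. Hence

$$f(z_k)\le(1-\eta_k)f(z_{k-1})+2\eta_ku_{k-1}^2. \tag{10}$$

Let $S_k=k-\sum_{j\le k}c_j^p\in[0,k]$ and $P_k=1+\theta_{k+1}S_k-u_k^p$. Convexity gives $(1+\theta_k)u_{k-1}^p\le u_k^p+\theta_kc_k^p$. Substituting $c_k^p=1+S_{k-1}-S_k$ and using $\theta_{k+1}\le\theta_k$, we obtain

$$\theta_ku_{k-1}^p\le\theta_k+P_{k-1}-P_k. \tag{11}$$

Since $P_{k-1}\ge1-u_{k-1}^p$, (11) implies $(1+\theta_k)P_{k-1}\ge P_k$. As $P_n=1$, all $P_k$ are nonnegative. Moreover, $P_k+u_k^p\le1+M$. Therefore $u_k^2\le Qu_k^p$, where $Q=(1+M)^{1/\nu}\le2M^{1/\nu}$.

Put $E_k=f(z_k)+2QP_k/\kappa$. By (10) and (11),

$$E_k\le(1-\eta_k)E_{k-1}+2Q\eta_k(1+P_{k-1}/\kappa)\le(1-\eta_k)E_{k-1}+\eta_kY(M).$$

By (4),

$$E_m\le2f(x_m)+\frac{u_m^2+2QP_m}{\kappa}\le2f(x_m)+\frac{2Q(1+M)}\kappa\le2f(x_m)+Y(M).$$

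Iterating the recursion and using $f(x_n)\le E_n$ proves the lemma. ∎

### A.4. Proofs of Theorem 3, Theorem 4 and Corollary 5

**Theorem 3.** For $f=\frac12\|x\|^2$ and $x_0=e_1$, the admissible corruptions $\xi_k=-e_1$ keep the iterate fixed. Thus $V_n\ge1/2$. The upper bound is Lemma 13 with $m=0$. The last claim follows from Lemma 11 with $A=20$. ∎

**Lower bound in Theorem 4.** Apply Lemma 11 with $A=36\sqrt{1+\delta}$. Then $\tau=\mathcal O_p((1+\delta)^\nu/\kappa)$, so the hypotheses ensure $\tau\le1/4$ and $A^2\le D$. If some sequence guarantees $2f(x_n)\le1+\delta$, then

$$2\sqrt{1+\delta}\;n^{-4\tau}\le\sqrt{1+\delta}-1\le\frac\delta{\sqrt{1+\delta}}.$$

Hence $n^{4\tau}\ge2+2/\delta$, and so

$$\log n=\Omega_p\big(\kappa(1+\delta)^{-\nu}\log(2+2/\delta)\big)=\Omega_p\big(\kappa\log(1+\delta^{-\nu})\big).$$

The last step uses $\log(1+\delta^{-\nu})\le\nu\log(1+1/\delta)$ for $\delta\le1$, and $\log(1+\delta^{-\nu})\le2^\nu(1+\delta)^{-\nu}$ for $\delta\ge1$. ∎

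**Upper bound in Theorem 4.** Let $M_0$ be a power of two in $[n_0,2n_0)$. Begin with $m_0=2M_0$ iterations at rate $1/(2\kappa)$. These rates sum to at least $\log(eD)$, so Lemma 14 gives $f(x_{m_0})\le1+Y(M_0)\le2Y(M_0)$.

For $i=1,\dots,\log_2M_0$, put

$$M_i=2^{-i}M_0,\qquad L_i=L_{i-1}e^{4\kappa/M_i},\qquad m_i=\lfloor L_i\rfloor,$$

where $L_0=m_0$. Use $\eta_k=M_i/(\kappa k)$ for $m_{i-1}<k\le m_i$. These rates satisfy the hypotheses of Lemma 14 with $M=M_i$, and their sum is at least

$$\frac{M_i}\kappa\log\frac{L_i}{L_{i-1}+1}\ge4-\frac{M_i}{\kappa L_{i-1}}\ge3 .$$

Since $2e^{-3}\le1/8$ and $Y(2M)\le4Y(M)$, induction gives $f(x_{m_i})\le2Y(M_i)$. Also, $m_i\le4n_0e^{8\kappa/M_i}$. Thus, for every power of two $M\in[1,\kappa]$, we reach

$$f(x_m)\le32M^{1/\nu}\quad\text{at a predetermined time}\quad m\le4n_0e^{8\kappa/M}. \tag{12}$$

If $\delta\ge64$, let $M$ be the largest power of two not exceeding $\min\{\kappa,(\delta/64)^\nu\}$. Then $f(x_m)\le\delta/2$, so

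$$N(\delta)\le4n_0\exp\big(16+16\kappa(64/\delta)^\nu\big).$$

The claim follows from $\delta^{-\nu}\le2\log(1+\delta^{-\nu})$.

If $\delta<64$, take $M=1$ in (12) and continue with the rates of Lemma 13. The error is at most $(1+\delta)/2$ once $n+2\ge(m+2)(130/\delta)^\kappa$. Hence $N(\delta)\le6n_0(130e^8/\delta)^\kappa$. The claim follows because $1+\delta^{-\nu}\ge\max\{1/\delta,\,1+64^{-\nu}\}$. ∎

**Corollary 5.** Let $C\ge2$ be the constant of Theorem 4. For $\delta^\nu=2C\kappa/\log n$, that theorem gives $N(\delta)\le Cn_0\sqrt n\le n$. Padding with zero rates gives $V_n\le(1+\delta)r_*$.

For the lower bound, take $\delta^\nu=\kappa/(2^{\nu+1}C\log n)$. If $\delta\le1$, the bound $V_n\ge r_*$ suffices. Otherwise $C(1+\delta)^\nu\le\kappa\le D$, so Theorem 4 applies and gives $\log N(\delta)\ge\kappa\delta^{-\nu}/(2C)>\log n$. Thus $V_n\ge(1+\delta)r_*$. ∎

### A.5. Proof of Theorem 6

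Exchange the two vectors in (5), so that $d_q\|e_2\|_{l^q}=1$. Apply Lemma 10 with

$$U=2\sqrt R,\qquad K=6U,\qquad\ell=1248U^2/\kappa,\qquad h=K\ell.$$

For $C\ge2\cdot10^5$, the hypotheses give $\ell\le1/36$, hence $h\le U/6$, and $\log_2(n+1)\le1/(8\ell)$. The gradient is $\kappa$-Lipschitz. Start at $x_0=Ue_1$, where $f(x_0)=2R\le D/2$.

Let $B_k=k-\sum_{j<k}c_j$ be the budget available at iteration $k$. After seeing $\eta_k$, the adversary chooses the largest integer $j\ge0$ such that

$$j\ell\le\eta_kB_k/2\qquad\text{and}\qquad(1-\eta_k)w_{k-1}+jh\le U.$$

It plays $\xi_k=-(j\ell/\eta_k)e_2$, or $\xi_k=0$ if $j=0$. It spends at most $B_k/2$, so the corruptions are admissible and $1\le B_k\le k$.

We prove by induction that, for $k\le n$, the point $x_k$ lies on a tread and

$$\Phi_k:=w_k+2U\ell\log_2B_{k+1}\ge U-h .$$

This holds for $k=0$. If it holds for $k-1$, then $j=0$ is feasible, and (6) gives $w_k=(1-\eta_k)w_{k-1}+jh\le U$ and $t_k\in h\mathbb Z$. If $w_k>U-h$, the inequality is immediate. Otherwise, maximality of $j$ gives $\eta_k<2\ell(j+1)/B_k$, and there are two cases.

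- If $j=0$, then $w$ falls by at most $2U\ell/B_k$. Meanwhile $\log_2B$ rises by $\log_2(1+1/B_k)\ge1/B_k$.
- If $j\ge1$, then $\eta_k\le4\ell j$, so $w$ rises by at least $6U\ell j-4U\ell j\ge2U\ell$. Meanwhile $\log_2B$ falls by at most $1$.

In both cases $\Phi_k\ge\Phi_{k-1}$. It follows that

$$w_k\ge U-h-2U\ell\log_2(n+1)\ge7U/12.$$

In particular $x_k$ is in the slab, which completes the induction.

Since $w$ is linear, every convex combination $x$ of the iterates has $7U/12\le w(x)\le U$. Lemma 10 then gives $\sqrt{2f(x)}\ge U/2=\sqrt R$. ∎

### A.6. Proof of Proposition 7

**(a)** Let $m=n_0$ and $\eta_k=1/(\kappa+(k-m)^+)$. By (3),

$$\kappa f(x_m)\le\kappa e^{-m/\kappa}\tfrac D2+\tfrac12\sum_{k\le m}c_k^2 .$$

For $k>m$, (3) gives $f(x_k)/\eta_k\le f(x_{k-1})/\eta_{k-1}+c_k^2/2$. Since $p\ge2$, we have $\sum_{k\le n}c_k^2\le n$. Summing gives

$$2f(x_n)\le\frac{\kappa+n}{\kappa+n-m},$$

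which is at most $1+\delta$ for $n\ge m(1+1/\delta)$.

**(b)** Now $f$ is $1$-strongly convex, with minimizer $x^*$. We use two standard facts about an uncorrupted step $x\mapsto x^+$ with $0<\eta\le1/\kappa$. It is a $(1-\eta)$-contraction, and for every $y$,

$$f(x^+)\le f(y)+\frac{\|x-y\|^2-\|x^+-y\|^2}{2\eta}.$$

Such steps do not increase $f$. Hence uncorrupted steps from $x$ whose rates sum to $H$ end at a value at most $f(y)+\|x-y\|^2/(2H)$.

Let $m=2^J\in[n_0,2n_0)$, and run $2m$ iterations with the rates of part (a) for this $m$. We have $\|x_0-x^*\|\le\sqrt D$ and

$$\|x_k-x^*\|\le(1-\eta_k)\|x_{k-1}-x^*\|+\eta_kc_k.$$

The same summation as in (a) gives $\|x_{2m}-x^*\|\le(\kappa+2m)/(\kappa+m)\le2$.

Then run stages $i=0,\dots,J$, where stage $i$ has $2^{-i}m$ iterations at rate $4^{-i}/m$. Its rates sum to $8^{-i}$. The total number $n$ of iterations, and hence $\sum_kc_k$, is less than $4m<8n_0$.

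Let $y_i$ be the point at which stage $i$ would end if it were uncorrupted, from its actual starting point. By contraction, the actual endpoint is within $4^{1-i}$ of $y_i$. Therefore $f(y_0)\le2$ and

$$f(y_{i+1})\le f(y_i)+\tfrac12\,16^{1-i}\,8^{i+1}=f(y_i)+64\cdot2^{-i}.$$

Thus $f(y_J)\le130$, and (4) gives $f(x_n)\le260+\kappa16^{1-J}\le276=552\,r_*$.

**(c)** Let $\operatorname{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin. For all vectors $g,\tilde g$,

$$\langle g,\operatorname{clip}_\lambda\tilde g\rangle\ge\min\{\lambda,\|g\|\}^2-\lambda\|\tilde g-g\|. \tag{13}$$

If $\|\tilde g\|\ge\lambda$, the left side is at least $\lambda(\|\tilde g\|-\|\tilde g-g\|)$. If both norms are at most $\lambda$, use the Cauchy-Schwarz inequality. If $\|\tilde g\|<\lambda<\|g\|$, take $y$ of norm $\lambda$ on the segment between them. Then

$$\langle g,\tilde g\rangle=\lambda^2+\langle y,\tilde g-y\rangle+\langle g-y,\tilde g\rangle\ge\lambda^2-\lambda\|\tilde g-g\|.$$

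Define

$$\eta_k=\frac1{2k+4\kappa}\ \ (k\ge0),\qquad\sigma_0=D,\qquad\sigma_k=(1-\eta_k/2)\sigma_{k-1},\qquad\lambda_k=\sqrt{1+\sigma_{k-1}},$$

and iterate $x_k=x_{k-1}-\eta_k\operatorname{clip}_{\lambda_k}\tilde g_k$. Note that $\eta_k=(1-2\eta_k)\eta_{k-1}$. It follows that $\sigma_{k-1}\ge\eta_{k-1}/\eta_0\ge4\kappa\eta_k$. Together with $\kappa\eta_k\le1/4$, this gives $\kappa\eta_k\lambda_k^2\le\sigma_{k-1}/2$.

Put $S_k=k-\sum_{j\le k}c_j\ge0$ and $E_k=f(x_k)+\lambda_{k+1}\eta_kS_k$. We claim that $2E_k\le1+\sigma_k$, which holds for $k=0$. If it holds for $k-1$, then $\min\{\lambda_k,\|g(x_{k-1})\|\}^2\ge2f(x_{k-1})$. Smoothness, (13) and $\lambda_{k+1}\le\lambda_k$ give

$$2E_k\le(1-2\eta_k)\,2E_{k-1}+2\eta_k\lambda_k+\kappa\eta_k^2\lambda_k^2 .$$

Using $2E_{k-1}\le\lambda_k^2$ and $2\lambda_k\le1+\lambda_k^2$, the right side is at most

$$1+(1-\eta_k)\sigma_{k-1}+\tfrac12\eta_k\sigma_{k-1}=1+\sigma_k.$$

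This proves the claim. Finally,

$$\sigma_n\le D\exp\Big(-\frac14\sum_{k=1}^n\frac1{k+2\kappa}\Big)\le D\Big(\frac{3\kappa}n\Big)^{1/4},$$

and $2f(x_n)\le2E_n\le1+\sigma_n$ gives the stated bound. ∎
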